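# Optimizing Revenue under Mixed Logit Choice at the Cost of One Inner Product Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that personalizes assortments must answer each customer in much less time than it takes to read its list of feasible assortments. The existing method for arbitrary lists linearizes the multinomial logit (MNL) revenue and calls a maximum inner product search (MIPS) routine, which ties it to that one model. We show that linearization is unnecessary. Suppose that the customer-specific part of each utility is an inner product of embeddings of bounded norm, in any dimension. Then any $N$ assortments, of any sizes and prices, can be indexed in near-linear space so that a $(1-\epsilon)$-optimal one is found in time polynomially smaller than $N$. This holds for mixed, nested and multi-purchase logit models, and the query may be any distribution over tastes. For mixed logit, the whole time–space trade-off equals the hashing trade-off for a single MIPS query, and no shallow search tree improves on it, however the tree is fitted to the data. Under a capacity constraint we obtain the same guarantee in time sub-linear in the number of items. For arbitrary lists without embeddings, a polynomial speed-up would refute the Strong Exponential Time Hypothesis.

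## 1. Introduction

In assortment optimization, a seller chooses the set of items to display so as to maximize expected revenue under a model of customer choice. Online, the problem is solved again for every visitor. The items and the feasible assortments are known in advance, while the preferences arrive with the visitor. It is therefore a data structure problem.

Tulabandhula, Sinha and Karra (2020) study this problem for an arbitrary collection of $N$ assortments over $n$ items, such as one mined from transactions or written by store managers. Under MNL, comparing a revenue with a threshold is a linear inequality. They run a binary search on the threshold and answer each comparison by approximate MIPS, aiming at query time $nN^\rho$ with $\rho<1$.

Their approach leaves three questions open. First, when is there a guaranteed exponent $\rho<1$? MIPS solvers control the error for unit vectors, and normalizing the linearized problem can shrink the relevant gap without limit. Second, is anything possible beyond MNL? As soon as the platform is uncertain about a customer's taste, revenue is a sum of ratios and the comparison is no longer linear. Third, what is the best trade-off between memory, time and revenue?

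We answer these questions when utilities have the form $a_i+B\langle x_i,\theta\rangle$. Here $a_i$ is an arbitrary base utility, the item embedding $x_i$ and the taste $\theta$ lie in the unit ball of $\mathbb R^d$, and the constant $B$ measures the strength of personalization. For mixed logit, the answer is given by

$$
\alpha=\frac{1}{2B}\ln\frac1{1-\epsilon},\qquad 
\rho(\alpha,\sigma)=\Big(\max\big\{0,\ \sqrt{1-\alpha^2}-\alpha\sqrt\sigma\big\}\Big)^2. \tag{1}
$$

Our results are as follows, where $\sigma\ge0$ and $\delta>0$ are arbitrary constants.

- **Arbitrary collections (Theorem 3.2).** With space $O(dN^{1+\sigma+\delta})$, a $(1-\epsilon)$-optimal assortment for any distribution of tastes is found in time $O(dN^{\rho(\alpha,\sigma)+\delta})$. The exponents do not depend on the assortment sizes, the number of customer segments, the dimension or the prices. Nested and multi-purchase logit models only change the factor $2$ in (1).
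- **Capacity constraints (Theorem 3.3).** When all sets of at most $C$ items are feasible, the mixed logit query time is $O(dC^{1-\rho}n^{\rho+\delta})$.
- **Optimality (Theorem 4.1).** The trade-off (1) is the best possible for shallow search trees with data-dependent tests, even for MNL and two-item assortments.
- **The need for structure (Proposition 4.1).** Under the Strong Exponential Time Hypothesis (SETH), unstructured MNL queries admit no fixed exponent $\rho<1$, even when the utilities vary within a bounded range.

| Work | Constraints | Model | Guarantee | Query time |
|---|---|---|---|---|
| Tulabandhula et al. (2020) | General | MNL | additive $\epsilon$ | $O(nN^\rho\log\frac1\epsilon)$; see Section 4.2 |
| This work | General | Mixed logit | $1-\epsilon$ | $O(dN^{1-\alpha^2+\delta})$ |
| Tulabandhula et al. (2020) | Capacity | MNL | additive $\epsilon$ | $O(n\log C\log\frac1\epsilon)$ |
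| Farias et al. (2020) | Capacity | Monotone submodular rewards | about $1-1/e$ | sub-linear under a sparsity condition |
| An et al. (2025) | Capacity | Low-rank attention | $1-\epsilon$ | $\tilde O(Cn^{1-\Omega(\epsilon/C)}+C^{O(1/\epsilon)})$ |
| This work | Capacity | Mixed logit | $1-\epsilon$ | $O(dC^{\alpha^2}n^{1-\alpha^2+\delta})$ |

*Table 1: Real-time assortment planning. Our rows use $\sigma=0$. The two MNL rows do not assume embeddings.*

These results determine exponents. The hidden constants are very large, and we make no claim about practical running times.

Section 2 sets up the model, Section 3 gives the algorithms, Section 4 gives the lower bounds, and Section 5 concludes. The appendices contain further related work and all proofs.

## 2. Preliminaries

We describe (a) the planning problem, (b) the choice models that we can handle, and (c) the tool from similarity search that we build on.

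### 2.1. Assortment Planning with Embeddings

Let $\mathbb B_d$ be the Euclidean unit ball of $\mathbb R^d$. Item $i$ has a price $p_i\ge0$, a base utility $a_i\in\mathbb R$ and an embedding $x_i\in\mathbb B_d$. A *taste* $\theta\in\mathbb B_d$ gives it the utility $u_i(\theta)=a_i+B\langle x_i,\theta\rangle$.

A choice model assigns to each assortment $S$ an expected revenue $f_S(u)$ that depends on $(u_i)_{i\in S}$. Under MNL,

$$
f_S(u)=\frac{\sum_{i\in S}p_iv_i}{1+\sum_{i\in S}v_i},\qquad v_i=e^{u_i}.
$$

We write $R_\theta(S)=f_S(u(\theta))$, so $R_0(S)$ is the revenue without personalization. Assortments with identically zero revenue are ignored.

A *customer* is a probability distribution $\mu$ on $\mathbb B_d$, from which a sample can be drawn in time $O(d)$. Her expected revenue is $R_\mu(S)=\mathbb E_{\theta\sim\mu}R_\theta(S)$. Under MNL, this is a mixed logit revenue with any number of segments. Given the feasible collection $\mathcal S$, we want an index that receives $\mu$ and returns an $S\in\mathcal S$ with

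$$
R_\mu(S)\ge(1-\epsilon)\,\mathrm{OPT},\qquad \mathrm{OPT}=\max_{S'\in\mathcal S}R_\mu(S').
$$

We count operations on real numbers, including elementary functions, rounding and Gaussian sampling. The customer is chosen independently of the randomness of the index. Hidden constants may depend on the parameters declared fixed, but never on $n,N,d,C$, the prices, the base utilities or $\mu$. We assume $n,N\ge2$.

### 2.2. Stable Choice Models

**Definition 2.1.** A choice model is *$(L,K)$-stable* if every $f_S$ is positive and continuously differentiable on the box $\prod_{i\in S}[a_i-B,a_i+B]$, and throughout this box:

1. $\sum_{i\in S}|\partial_i\ln f_S(u)|\le L$;
2. $|\partial_i\ln f_S(u)|\le\kappa_{S,i}$, for numbers $\kappa_{S,i}$ with $\sum_{i\in S}\kappa_{S,i}\le K$.

Preprocessing is given the numbers $\kappa_{S,i}$ and may evaluate $f_S$. Only $L$ will affect the exponents. If all assortments have at most $m$ items, the first condition implies the second with $K=mL$. The following models need no bound on size.

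**Lemma 2.1.**

- (a) *MNL is $(2,2e^{2B})$-stable.*
- (b) *Consider logit choice among baskets $J\subseteq S$ with $1\le|J|\le c$, where $J$ has a nonnegative price and weight $\gamma_J\exp(\sum_{i\in J}u_i)$ with $\gamma_J\ge0$. This model is $(2c,2ce^{2cB})$-stable.*
- (c) *Nested logit with dissimilarity parameters in $[\lambda,1]$ is $(2/\lambda,(2/\lambda)e^{6B/\lambda})$-stable.*
- (d) *Any mixture of $(L,K)$-stable models with finite revenue is $(L,Ke^{2LB})$-stable.*

By (a) and (d), $L=2$ for every random utility model of the form $u_i+\omega_i+\text{Gumbel noise}$, where the random vector $\omega$ has any fixed law. Thus the heterogeneity known to the platform in advance is unrestricted. Only the part that arrives with the query must be bounded.

### 2.3. Inner Product Search and Gaussian Filters

The function $\rho(\alpha,\sigma)$ in (1) is the near neighbor trade-off of Andoni et al. (2017), written with $\alpha=1-1/c^2$ for approximation factor $c$. It is the query exponent, at space $N^{1+\sigma}$, for finding one planted vector of inner product $\alpha$ with the query among $N$ random unit vectors. It is continuous, and $\rho(\alpha,0)=1-\alpha^2$.

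Their method uses Gaussian filters. A filter stores the points whose projection on a random direction exceeds one threshold, and it is opened by the queries whose projection exceeds another. We need the following standard choice of thresholds.

**Lemma 2.2.** *Let $\alpha\in(0,1)$, $\sigma\ge0$ and $\delta>0$. There are $t_1,t_2>0$ and an integer $T$ such that, with $P_j=\mathbb P(\mathcal N(0,1)>t_j)$ and $b=1/(2P_1)$,*

$$
b\ge2,\qquad T\le b^{1+\sigma+\delta},\qquad TP_2\le b^{\rho(\alpha,\sigma)+\delta},
$$

*and $\mathbb P(Z_1>t_1,Z_2>t_2)\ge8/T$ for all jointly Gaussian standard $Z_1,Z_2$ of correlation at least $\alpha$.*

## 3. New Algorithms for Assortment Planning

We give three algorithms. The first, SHORTLIST, solves a geometric problem that takes the place of MIPS. The other two apply it to arbitrary collections and to capacity constraints. None of them searches over revenue thresholds.

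### 3.1. First Algorithm: SHORTLIST

Revenue is not monotone in the utilities, because an attractive cheap item draws demand away from expensive ones. Finding large inner products is therefore not enough. We look instead for an object that the customer can barely tell apart from the unknown optimum.

Let $P$ be a set of $N$ objects, where object $s$ has vectors $y_{s,1},\dots,y_{s,k}\in\mathbb B_d$.

**Definition 3.1.** For a customer $\mu$, object $s'$ is an *$(\alpha,\eta)$-stand-in* for $s$ if

$$
\mathbb P_{\theta\sim\mu}\Big(\max_j|\langle y_{s,j}-y_{s',j},\theta\rangle|>\alpha\Big)\le\eta .
$$

**Theorem 3.1.** *Fix $k\ge1$, $\alpha,\eta\in(0,1)$, $\sigma\ge0$ and $\delta>0$, and let $\rho=\rho(\alpha,\sigma)$. SHORTLIST uses space $O(dN^{1+\sigma+\delta})$ and preprocessing time $O(d^2N^{1+\sigma+\delta})$. Given $\mu$, it returns a list of expected length $O(N^{\rho+\delta})$ in expected time $O(dN^{\rho+\delta})$. For each fixed $s^*\in P$, the list contains an $(\alpha,\eta)$-stand-in for $s^*$ with probability at least $1-\eta$.*

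Choose $\alpha_0\in(0,\alpha)$ with $\rho(\alpha_0,\sigma)\le\rho+\delta/4$. Apply Lemma 2.2 to $(\alpha_0,\sigma,\delta/4)$ and set

$$
\beta=\min\Big\{\frac{\eta(\alpha-\alpha_0)^2}{8k},\ \frac{2\alpha_0^2P_1^2}{T}\Big\},\qquad \Lambda=\lfloor k/\beta^2\rfloor. \tag{2}
$$

The index consists of a constant number of independent copies of the tree below. Alternating cluster removal with random filtering follows Andoni and Razenshteyn (2015) and Andoni et al. (2017).

> **Algorithm 1: SHORTLIST (one tree)**
>
> Draw $j_0,\dots,j_\Lambda$ independently and uniformly from $\{1,\dots,k\}$. Call BUILD$(P,0)$.
>
> BUILD$(A,\ell)$ creates a node of *level* $\ell$, using its own copy of the current vectors.
>
> 1. While some $j$ and $s'\in A$ satisfy $\frac1{|A|}\sum_{s\in A}\langle y_{s,j},y_{s',j}\rangle^2>3\beta^2$, take the first such pair and do the following.
>    - Choose $z\in\{\pm y_{s',j}\}$ to maximize the size of $D=\{s\in A:\langle y_{s,j},z\rangle\ge\beta\}$.
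>    - Remove $D$ from $A$, and subtract $\beta z$ from $y_{s,j}$ for every $s\in D$.
>    - Attach BUILD$(D,\ell+1)$ as a *cluster child*.
> 2. Call the remaining set $A_0$ the *core*. If it is empty, stop. Otherwise store a uniformly random member of it.
> 3. Repeat $T$ times: draw $g\sim\mathcal N(0,I_d)$ and let
> $$A_g=\{s\in A_0:\ \|y_{s,j_\ell}\|\ge\alpha_0,\ \langle g,y_{s,j_\ell}\rangle>t_1\|y_{s,j_\ell}\|\}.$$
> If $0<|A_g|\le|A_0|/b$, attach BUILD$(A_g,\ell)$ as a *filter child* labelled $g$.
>
> QUERY$(\mu)$:
>
> 1. Draw $\theta_0,\dots,\theta_\Lambda$ from $\mu$, and multiply each by an independent random sign.
> 2. Start at the root. At a node of level $\ell$, list its stored object, visit all cluster children, and visit each filter child with $\langle g,\theta_\ell\rangle>t_2\|\theta_\ell\|$.

*Proof outline.* In a core, most vectors are almost orthogonal to any given taste. If the inner products of $s^*$ are usually below $\alpha_0$ in absolute value, the stored random object is a stand-in for it. Otherwise, with constant probability, one vector of $s^*$ has inner product at least $\alpha_0$ with one sampled taste. That single pair guides the query through the filters until $s^*$ enters a cluster, which can happen only a constant number of times. The search follows one inner product at a time, so neither $k$ nor the number of segments enters the exponent. Appendix C has the full proof.

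### 3.2. Second Algorithm: ASSORT-GENERAL

An assortment may contain any number of items, while Theorem 3.1 needs a fixed $k$. The next lemma shows that the revenue of each assortment depends, up to a small error, on a fixed number of directions. The directions differ between assortments.

**Lemma 3.1.** *Fix $\xi>0$ and let $r=\lceil(KB/\xi)^4\rceil$. In an $(L,K)$-stable model, one can select at most $r$ items of $S$ in time $O(d^2|S|)$ so that the following holds. Let $A_S$ be the $r\times d$ matrix whose rows are the Gram–Schmidt orthonormalization of their embeddings, padded with zero rows. Then $h_S(z)=\ln R_{A_S^\top z}(S)$ is $LB$-Lipschitz on $\mathbb B_r$, and*

$$
|\ln R_\theta(S)-h_S(A_S\theta)|\le\xi\qquad\text{for all }\theta\in\mathbb B_d .
$$

Let $\alpha=\frac1{LB}\ln\frac1{1-\epsilon}$. We assume $\alpha<1$, which can be arranged by decreasing $\epsilon$. Choose $\alpha'\in(0,\alpha)$ with $\rho(\alpha',\sigma)\le\rho(\alpha,\sigma)+\delta/4$, and set

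$$
\xi=LB(\alpha-\alpha')/20,\qquad \eta=\min\{1/20,\ (1-e^{-\xi})e^{-2LB}\}.
$$

Fix a finite $\frac{\xi}{LB}$-net of $\mathbb B_r$, and let $\hat z$ denote the net point nearest to $z$. The *profile* of $S$ is the function $\hat h_S(z)=\xi\lfloor h_S(\hat z)/\xi\rfloor$. Fix also a $\frac{\xi}{2LB}$-net $e_1,\dots,e_k$ of the unit sphere of $\mathbb R^r$.

> **Algorithm 2: ASSORT-GENERAL**
>
> Preprocessing:
>
> 1. Rescale revenue so that $\max_SR_0(S)=1$. Discard every $S$ with $R_0(S)<e^{-2LB}$.
> 2. Compute $A_S$ and the profile of each $S$. Among assortments with the same profile and the same sequence of selected items, keep one.
> 3. For each profile, build SHORTLIST on its assortments, with vectors $y_{S,j}=A_S^\top e_j$ and parameters $(\alpha',\eta,\sigma,\delta/4)$.
>
> Query:
>
> 4. Query every index and merge the lists.
> 5. Draw $\Theta(\log N')$ fresh tastes, where $N'=\min\{N,n^r\}$. Return the listed $S$ with the largest sample average of $\exp\hat h_S(A_S\theta)$.

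**Theorem 3.2 (main result).** *Fix $B,L,K,\epsilon,\sigma,\delta$. For every $(L,K)$-stable model and every collection $\mathcal S$ of $N$ assortments, ASSORT-GENERAL builds an index of size $O(dN^{1+\sigma+\delta})$. For every customer $\mu$, it returns the identifier of an assortment $\hat S\in\mathcal S$ in expected time $O(dN^{\rho(\alpha,\sigma)+\delta})$, and*

$$
\mathbb P\big(R_\mu(\hat S)\ge(1-\epsilon)\,\mathrm{OPT}\big)\ge0.9 .
$$

*In both bounds, $N$ can be replaced by $N'$. Preprocessing takes time $O\big(d^2(\sum_{S\in\mathcal S}|S|+N^{1+\sigma+\delta})\big)$ and $O(1)$ evaluations of each $f_S$.*

Since $N'\le n^r$, the cost after preprocessing can be made independent of the number of feasible assortments.

**Corollary 3.1.** *Fix $B,L,K,\epsilon,\delta$. For every collection, even one of exponential size, the same revenue guarantee is achieved with space $dn^{O(1)}$ and expected query time $O(dn^\delta)$.*

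### 3.3. Third Algorithm: ASSORT-CAPACITY

Now let $\mathcal S=\{S:|S|\le C\}$, and let $f_S$ be the MNL revenue, so that $R_\mu$ is a mixed logit revenue. We index items instead of assortments. Random colors ensure that different items of the optimum receive different stand-ins.

Let $\alpha$ be as in (1), choose $\alpha'$ as above, and write $w_i=e^{a_i}$. Let $\xi>0$ be small enough in terms of $B$ and $\alpha-\alpha'$.

> **Algorithm 3: ASSORT-CAPACITY**
>
> Preprocessing:
>
> 1. Rescale prices so that $\max_ip_iw_i/(1+w_i)=1$. Let $i^\circ$ be a highest-priced item among those with $w_i\ge1/\xi$, if there is one.
> 2. Let $I=\{i:\ w_i\le n/\xi^2,\ p_iw_i\ge\xi/n\}$. Give each $i\in I$ an independent uniform color out of $\lceil C/\xi^2\rceil$ colors.
> 3. Split $I$ into buckets by color, by $\lfloor\xi^{-1}\ln(p_iw_i)\rfloor$, and by $\lfloor\xi^{-1}\ln\max\{w_i,\xi/n\}\rfloor$.
> 4. On each bucket, build SHORTLIST with $k=1$, vectors $x_i$ and parameters $(\alpha',\xi^2,\sigma,\delta/4)$.
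>
> Query:
>
> 5. Query every bucket, and let $M$ be the set of listed items.
> 6. Apply Lemma 3.2 to $M$ and return the result.

**Lemma 3.2.** *Given $M\subseteq I$, one can find, in time $O(d(|M|+1)\log^{O(1)}n)$ and with probability at least $0.95$, an assortment that is $(1-c_B\xi)$-optimal among $\{i^\circ\}$ and the subsets of $M$ of size at most $C$. The constant $c_B$ depends only on $B$.*

**Theorem 3.3.** *Fix $B,\epsilon,\sigma,\delta$, and let $\rho=\rho(\alpha,\sigma)$. For every $C\le n$, ASSORT-CAPACITY uses space $O(dn^{1+\sigma+\delta})$ and preprocessing time $O(d^2n^{1+\sigma+\delta})$. For every customer, it returns a $(1-\epsilon)$-optimal assortment with probability at least $0.9$, in expected time $O(dC^{1-\rho}n^{\rho+\delta})$.*

## 4. Lower Bounds

### 4.1. The Trade-off Is Optimal for Routing Trees

Let $d=\lceil\ln^2N\rceil$, and consider customers with a single taste in $\mathbb H=\{\pm1/\sqrt d\}^d$. For each $N$, fix a depth bound $N^{o(1)}$ and a family of $2^{N^{o(1)}}$ subsets of $\mathbb H$, called *tests*. The family may contain all halfspaces, of which there are $2^{O(d^2)}$, and all classifiers described by $N^{o(1)}$ bits.

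**Definition 4.1.** A *routing tree* is a rooted tree within the depth bound. Each node stores at most one assortment, and each non-root node has a test. A taste reaches the root, and it reaches a child of a reached node if it lies in that child's test. Its *cost* is the sum, over reached nodes, of one plus the number of children. The query *succeeds* if a reached node stores a $(1-\epsilon)$-optimal assortment.

The tree may depend on the instance in any way. On tastes in $\mathbb H$, the index of ASSORT-GENERAL is a random routing tree with halfspace tests and depth $O(\log N)$: fix the random signs and join its trees under one root.

**Theorem 4.1.** *Fix $B,\epsilon,\sigma$, with $\alpha<1$ as in (1). Suppose that every MNL instance with $N$ two-item assortments is assigned a random routing tree with at most $N^{1+\sigma}$ nodes that succeeds with probability at least $1/2$ for every $\theta\in\mathbb H$. Then for some instance and some taste, the expected cost is at least $N^{\rho(\alpha,\sigma)-o(1)}$.*

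For routing trees, mixed logit over assortments of any size thus has exactly the same exponents as MNL over pairs.

### 4.2. Unstructured Preferences

A bound on the range of the utilities cannot replace the embedding assumption. The following is a short consequence of a theorem of Abboud et al. (2017).

**Proposition 4.1.** *Assume SETH for randomized algorithms, and let $\delta>0$. No index built in time polynomial in $n$ and $N$ can, given MNL weights $v$, find an assortment within a factor $3/4$ of the optimum with probability $0.9$ in expected time $n^{O(1)}N^{1-\delta}$. The same holds for additive error $1/8$. Both statements hold even when all prices are $1$ and each $v_i$ takes one of two known values whose ratio is $2$.*

Under SETH, the exponent of any method with running time $nN^\rho$ and polynomial preprocessing, including that of Tulabandhula et al. (2020), must therefore depend on the instance as well as on the tolerance.

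## 5. Concluding Remarks

When personalization acts through bounded embeddings, substitution, nonlinear revenue and uncertainty about the customer do not raise the exponent of assortment search above that of inner product search. The choice model enters only through $L$, which converts an error in utility into a loss of revenue.

Two limitations remain. Our constants are iterated exponentials in $B$, $1/\epsilon$ and $1/\delta$, and a practical method would need far smaller ones. Also, Theorem 4.1 covers routing trees only. McCauley (2024) improves on the hashing trade-off for near neighbor search by function inversion, and we do not know whether a similar gain is possible here.

## References

Abboud, A., Rubinstein, A., Williams, R., 2017. Distributed PCP theorems for hardness of approximation in P. FOCS. arXiv:1706.06407.

Alon, N., Yuster, R., Zwick, U., 1995. Color-coding. Journal of the ACM 42.

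An, L., Li, A.A., Nemala, V., Visotsky, G., 2025. Near-optimal real-time personalization with simple transformers. arXiv:2503.00608.

Andoni, A., Laarhoven, T., Razenshteyn, I., Waingarten, E., 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA. arXiv:1608.03580.

Andoni, A., Razenshteyn, I., 2015. Optimal data-dependent hashing for approximate near neighbors. STOC.

Andoni, A., Razenshteyn, I., 2016. Tight lower bounds for data-dependent locality-sensitive hashing. SoCG. arXiv:1507.04299.

Becker, A., Ducas, L., Gama, N., Laarhoven, T., 2016. New directions in nearest neighbor searching with applications to lattice sieving. SODA.

Constantine, P.G., Dow, E., Wang, Q., 2014. Active subspace methods in theory and practice. SIAM Journal on Scientific Computing 36.

Désir, A., Goyal, V., Zhang, J., 2022. Capacitated assortment optimization: hardness and approximation. Operations Research 70.

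Ding, B., Zhai, J., 2024. Retrieval with learned similarities. arXiv:2407.15462.

Engels, J., Coleman, B., Lakshman, V., Shrivastava, A., 2022. DESSERT: an efficient algorithm for vector set search with vector set queries. arXiv:2210.15748.

Farias, V.F., Li, A.A., Sinha, D., 2020. Optimizing offer sets in sub-linear time. arXiv:2011.08606.

Frieze, A., Kannan, R., 1999. Quick approximation to matrices and applications. Combinatorica 19.

McCauley, S., 2024. Improved space-efficient approximate nearest neighbor search using function inversion. arXiv:2407.02468.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Shalev-Shwartz, S., Ben-David, S., 2014. Understanding Machine Learning. Cambridge University Press.

Sinha, D., Tulabandhula, T., 2017. Optimizing revenue over data-driven assortments. arXiv:1708.05510.

Slepian, D., 1962. The one-sided barrier problem for Gaussian noise. Bell System Technical Journal 41.

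Tulabandhula, T., Sinha, D., Karra, S., 2020. Optimizing revenue while showing relevant assortments at scale. arXiv:2003.04736.

---

# SUPPLEMENTARY

## Appendix A. Additional Related Work

*Sub-linear Assortment Planning:* The reduction to MIPS first appears in Sinha and Tulabandhula (2017). Farias et al. (2020) model a customer as a distribution over embeddings, as we do. They need a monotone submodular reward, which restricts prices, and a sub-linear sum of single-item rewards. An et al. (2025) optimize a different objective, given by one attention layer, under rank assumptions. Both papers treat capacity constraints only.

*Mixed Logit:* Désir et al. (2022) show that the general problem is hard to approximate, and give an approximation scheme for a fixed number of segments. Lemma 3.2 combines a rounding dynamic program of that kind with standard Rademacher bounds. The colors in Algorithm 3 are borrowed from Alon et al. (1995).

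*Similarity Search:* Spherical filters are due to Becker et al. (2016). Engels et al. (2022) and Ding and Zhai (2024) study retrieval for particular scores built from several inner products. Algorithm 1 adapts data-dependent hashing to a two-sided guarantee for tuples and for queries that are distributions. Theorem 4.1 uses the hypercontractive method of Andoni et al. (2017), and limits the description length of tests as Andoni and Razenshteyn (2016) do.

*Dimension Reduction:* Lemma 3.1 is close in spirit to active subspaces (Constantine et al., 2014). Its proof is a potential argument of the type used by Frieze and Kannan (1999).

## Appendix B. Proofs for the Preliminaries

**Proof of Lemma 2.1.** (a) This is the case $c=1$ of (b).

(b) Let $q_J$ be the choice probability of basket $J$, and let $s_J$ be its share of the revenue. Then $\partial_i\ln f_S=\sum_{J\ni i}(s_J-q_J)$. This is bounded in absolute value by $\sum_{J\ni i}(s_J+q_J)$, and these bounds sum to at most $2c$. On the box, each $s_J$ and $q_J$ is at most $e^{2cB}$ times its value at $u=a$. Take $\kappa_{S,i}$ to be $e^{2cB}$ times the bound at $u=a$.

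(c) Let item $i$ lie in nest $g$, and put $V_g=\sum_{j\in S\cap g}e^{u_j/\lambda_g}$. Its conditional and unconditional choice probabilities are

$$
q_{i|g}=e^{u_i/\lambda_g}/V_g,\qquad q_i=q_{i|g}V_g^{\lambda_g}\Big/\Big(1+\sum_hV_h^{\lambda_h}\Big).
$$

Differentiating gives

$$
|\partial_j\ln q_i|\le b_{ij}:=\lambda_g^{-1}\mathbf 1\{j=i\}+(\lambda_g^{-1}-1)\,q_{j|g}\mathbf 1\{j\in g\}+q_j,
$$

and $\sum_jb_{ij}\le2/\lambda$. With revenue shares $s_i$, we have $|\partial_j\ln f_S|\le\sum_is_ib_{ij}$. Moving from $a$ to any point of the box changes each $q_j$ and $q_{j|g}$ by a factor of at most $e^{2B/\lambda}$, and each $s_i$ by a factor of at most $e^{4B/\lambda}$. This gives both constants.

(d) Let $f_S=\mathbb E_\omega f_S^\omega$. Then $\partial_i\ln f_S$ is the average of $\partial_i\ln f^\omega_S$ with weights $f_S^\omega(u)/f_S(u)$, which preserves $L$. Each weight is at most $e^{2LB}$ times its value at $u=a$. So we may take $\kappa_{S,i}=e^{2LB}\,\mathbb E_\omega[f_S^\omega(a)\kappa^\omega_{S,i}]/f_S(a)$. ∎

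**Proof of Lemma 2.2.** Write $\bar\alpha=\sqrt{1-\alpha^2}$. We may assume $\alpha\sqrt\sigma\le\bar\alpha$, since lowering a larger $\sigma$ to this boundary leaves $\rho=0$. Let $t_1=t$ and $t_2=(\alpha+\bar\alpha\sqrt\sigma)t$.

The probability $\mathbb P(Z_1>t_1,Z_2>t_2)$ is nondecreasing in the correlation (Slepian, 1962). At correlation $\alpha$, write $Z_2=\alpha Z_1+\bar\alpha Z_3$ with $Z_3$ standard and independent of $Z_1$. The probability is then at least

$$
\pi:=\mathbb P(Z_1>t)\,\mathbb P(Z_3>\sqrt\sigma\,t).
$$

Set $T=\lceil8/\pi\rceil$. As $t\to\infty$, we have $b=e^{(1+o(1))t^2/2}$, $T=b^{1+\sigma+o(1)}$ and $P_2=b^{-(\alpha+\bar\alpha\sqrt\sigma)^2+o(1)}$. Since

$$
1+\sigma-(\alpha+\bar\alpha\sqrt\sigma)^2=(\bar\alpha-\alpha\sqrt\sigma)^2,
$$

any sufficiently large $t$ works. ∎

## Appendix C. Proofs for Correctness and Time-Complexities

### C.1. Proof of Theorem 3.1

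*Structure of the tree.* All objects of a node have been translated by the same vectors. Hence the differences $y_{s,j}-y_{s',j}$ within a node equal the original differences.

A cluster step replaces $y$ by $y-\beta z$, where $\|z\|\le1$ and $\langle y,z\rangle\ge\beta$. This lowers $\|y\|^2$ by at least $\beta^2$. So all vectors stay in $\mathbb B_d$, and no level exceeds $\Lambda$.

When the condition in step 1 holds, more than a $2\beta^2$ fraction of $A$ has $|\langle y_{s,j},y_{s',j}\rangle|\ge\beta$. Thus $|D|\ge\beta^2|A|$, and a node has at most $W=1+\beta^{-2}\ln N$ cluster children.

Let $s,s'$ be independent uniform members of a core, and let $\Sigma_j=\mathbb E\,y_{s,j}y_{s,j}^\top$. The stopping rule gives $\|\Sigma_j\|_F^2=\mathbb E\langle y_{s,j},y_{s',j}\rangle^2\le3\beta^2$. Therefore, for all $j$ and all $\theta\in\mathbb B_d$,

$$
\mathbb E\langle y_{s,j},\theta\rangle^2\le2\beta,\qquad \mathbb E|\langle y_{s,j},y_{s',j}\rangle|\le2\beta. \tag{3}
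$$

*Space and time.* The *pattern* of a node is the sequence of edge types, cluster or filter, on its path from the root. It has at most $\Lambda$ cluster edges. Its number $h$ of filter edges satisfies $b^h\le N$. So there are $O(\log^{\Lambda+1}(2N))$ patterns.

The cluster children of a node are disjoint, and its filter children have total size at most $T/b$ times its own. The nodes of one pattern therefore have total size at most

$$
N(T/b)^h\le N^{1+\sigma+\delta/4}.
$$

Every node is nonempty and accounts for $O(d)$ stored numbers. Each round of step 1 takes time $O(d^2|A|)$, by computing the second-moment matrices. This proves the space and preprocessing bounds.

For a given pattern, there are at most $W^\Lambda T^h$ sequences of child positions. Each filter vector is drawn independently of the tastes and of its ancestors, so it passes the query's test with conditional probability at most $P_2$. The expected number of reached nodes of the pattern is at most

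$$
W^\Lambda(TP_2)^h\le W^\Lambda N^{\rho+\delta/2}.
$$

Each reached node costs $O(d+W)$ and lists at most one object. This proves the query bounds.

*Correctness.* Call the root and the cluster children *entry nodes*. The randomness of level $\ell$ consists of $j_\ell$, the signed taste $\theta_\ell$, and the stored objects and Gaussian vectors drawn at nodes of level $\ell$. Let $E_\ell$ be the event that a stand-in for $s^*$ is listed at a level below $\ell$, or that an entry node of level $\ell$ containing $s^*$ is reached. This event is determined by the randomness of the levels below $\ell$. We show that

$$
\mathbb P(E_{\ell+1}\mid E_\ell)\ge\eta/(8k). \tag{4}
$$

Condition on the lower levels. If a stand-in is already listed, there is nothing to prove. Otherwise fix a reached entry node $v$ of level $\ell$ that contains $s^*$. Let $y_1^*,\dots,y_k^*$ be the vectors of $s^*$ at $v$. They do not change along filter edges.

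**Case 1: $\mathbb P_{\theta\sim\mu}(\max_j|\langle y_j^*,\theta\rangle|\ge\alpha_0)\le\eta/2$.** If $s^*$ goes to a cluster child of $v$, then $E_{\ell+1}$ holds. Otherwise $s^*$ is in the core. By (2), (3) and Markov's inequality, the stored object $s$ satisfies

$$
\mathbb E_s\,\mathbb P_\theta\Big(\max_j|\langle y_{s,j},\theta\rangle|>\alpha-\alpha_0\Big)\le\frac{2k\beta}{(\alpha-\alpha_0)^2}\le\frac\eta4 .
$$

With probability at least $1/2$, the inner probability is at most $\eta/2$. Then $s$ is a stand-in for $s^*$ by the triangle inequality.

**Case 2: otherwise.** With probability at least $\eta/(4k)$, we have $\langle y^*_{j_\ell},\theta_\ell\rangle\ge\alpha_0$. Condition on such $j_\ell$ and $\theta_\ell$. We claim that from any reached node of level $\ell$ that contains $s^*$ with these vectors, the query reaches an entry node of level $\ell+1$ containing $s^*$ with probability at least $1/2$.

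We use strong induction on the size of the node. The claim is immediate if $s^*$ goes to a cluster child, so suppose $s^*\in A_0$. Consider one draw of $g$. We have $\|y^*_{j_\ell}\|\ge\alpha_0$, and the cosine between $y^*_{j_\ell}$ and $\theta_\ell$ is at least $\alpha_0$. By Lemma 2.2, with probability at least $8/T$, both $s^*\in A_g$ and the query passes $g$.

Next, $\mathbb E|A_g|\le P_1|A_0|$. For standard Gaussians $Z,Z'$ of correlation $c$ and an indicator function $\psi$, the Hermite expansion gives

$$
\operatorname{Cov}(\psi(Z),\psi(Z'))=\sum_{m\ge1}c^m\hat\psi_m^2\le|c|.
$$

Only vectors of norm at least $\alpha_0$ can enter $A_g$, so (3) gives $\operatorname{Var}|A_g|\le2\beta|A_0|^2/\alpha_0^2$. Since $1/b=2P_1$, Chebyshev's inequality and (2) give

$$
\mathbb P\big(|A_g|>|A_0|/b\big)\le\frac{2\beta}{\alpha_0^2P_1^2}\le\frac4T .
$$

So with probability at least $4/T$, the draw creates a strictly smaller child that contains $s^*$ and is reached. By induction, the draw leads to the desired entry node with probability at least $2/T$. The $T$ draws and the level-$\ell$ parts of their subtrees are conditionally independent. All of them fail with probability at most $(1-2/T)^T<1/2$. This proves the claim, and hence (4).

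The event $E_0$ is certain, and no node has level $\Lambda+1$. One tree therefore lists a stand-in with probability at least $(\eta/(8k))^{\Lambda+1}$. This is a positive constant, so $O(1)$ independent trees, queried with independent samples, raise it to $1-\eta$. ∎

### C.2. General Collections

**Proof of Lemma 3.1.** Write $\kappa_i=\kappa_{S,i}$. Let $\Pi$ be the orthogonal projection onto the span of the embeddings selected so far. Put $z_i=x_i-\Pi x_i$ and $\Sigma=\sum_{i\in S}\kappa_iz_iz_i^\top$. Initially $\Pi=0$ and $\operatorname{tr}\Sigma\le K$.

Let $\tau=\xi^2/(B^2K)$, and suppose $\|\Sigma\|_F>\tau$. Since $\sum_i\kappa_iz_i^\top\Sigma z_i=\|\Sigma\|_F^2$, some item has $z_i^\top\Sigma z_i>\tau^2/K$. Selecting it lowers the trace by $z_i^\top\Sigma z_i/\|z_i\|^2>\tau^2/K$. So $\|\Sigma\|_F\le\tau$ after at most $K^2/\tau^2\le r$ selections, each taking time $O(d^2|S|)$.

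The segment from $\Pi\theta$ to $\theta$ lies in $\mathbb B_d$. The second stability condition and the Cauchy–Schwarz inequality give

$$
|\ln R_\theta(S)-\ln R_{\Pi\theta}(S)|\le B\sum_i\kappa_i|\langle z_i,\theta\rangle|\le B\sqrt{K\,\theta^\top\Sigma\theta}\le\xi .
$$

This is the stated approximation, because $\Pi=A_S^\top A_S$. Finally, moving from $z$ to $z'$ changes each utility by at most $B\|z-z'\|$. The first stability condition then gives the Lipschitz bound. ∎

**Proof of Theorem 3.2.** Stability gives

$$
e^{-LB}R_0(S)\le R_\theta(S)\le e^{LB}R_0(S). \tag{5}
$$

Thus $\mathrm{OPT}\ge e^{-LB}$, and step 1 discards no optimal assortment. Every remaining $h_S$ takes values in $[-3LB,LB]$, so there are $O(1)$ profiles. At most $O(N')$ assortments survive step 2. Scoring a listed assortment takes time $O(d\log N')$. The resource bounds now follow from Theorem 3.1 and Lemma 3.1.

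If $S$ and $S'$ have the same profile, comparing at the nearest net point gives $|h_S-h_{S'}|\le3\xi$ everywhere. With Lemma 3.1, this yields

$$
|\ln R_\theta(S)-\ln R_\theta(S')|\le5\xi+LB\|(A_S-A_{S'})\theta\|. \tag{6}
$$

In particular, step 2 keeps some $S$ with $R_\mu(S)\ge e^{-5\xi}\mathrm{OPT}$. With probability at least $0.95$, the list contains an $(\alpha',\eta)$-stand-in $S'$ for $S$ with the same profile.

Let $z=(A_S-A_{S'})\theta$, so $\|z\|\le2$. Outside a set of tastes of probability at most $\eta$, we have $|\langle e_j,z\rangle|\le\alpha'$ for all $j$. The net property then gives $\|z\|\le\alpha'+\xi/(LB)$, and (6) gives

$$
R_\theta(S')\ge e^{-LB\alpha'-6\xi}R_\theta(S).
$$

By (5), the exceptional tastes contribute at most $\eta e^{2LB}R_\mu(S)\le(1-e^{-\xi})R_\mu(S)$ to $R_\mu(S)$. Hence

$$
R_\mu(S')\ge e^{-LB\alpha'-7\xi}R_\mu(S)\ge e^{-LB\alpha'-12\xi}\,\mathrm{OPT}.
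$$

For step 5, every retained assortment satisfies $|\hat h_S(A_S\theta)-\ln R_\theta(S)|\le3\xi$. The averaged terms lie between two positive constants. By Hoeffding's inequality and a union bound, with probability at least $0.95$ all scores are within a factor $e^{\xi}$ of their means, and so within a factor $e^{4\xi}$ of the true revenues. Choosing the largest score then loses a factor of at most $e^{8\xi}$. Therefore

$$
R_\mu(\hat S)\ge e^{-LB\alpha'-20\xi}\,\mathrm{OPT}=e^{-LB\alpha}\,\mathrm{OPT}=(1-\epsilon)\,\mathrm{OPT}. \qquad∎
$$

**Proof of Corollary 3.1.** Take $\sigma=4/\alpha^2$ and $\alpha'=\alpha/2$. Then $\rho(\alpha',\sigma)=\rho(\alpha,\sigma)=0$, so this choice is valid for every $\delta$, and $r$ does not depend on $\delta$. Apply Theorem 3.2 with $\delta/r$ in place of $\delta$, and use $N'\le n^r$. ∎

### C.3. Capacity Constraints

In this subsection, $\Gamma=e^B$, and the constant in $O(\xi)$ depends only on $B$. We use the bounds $w_i/\Gamma\le v_i\le\Gamma w_i$ and $\Gamma^{-2}\le R_\theta(S)/R_0(S)\le\Gamma^2$.

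**Proof of Lemma 3.2.** *A constant number of tastes suffices.* Draw $\theta_1,\dots,\theta_m$ from $\mu$. The Rademacher average of a function class is $\mathbb E\sup_\varphi\frac1m\sum_t\varepsilon_t\varphi(\theta_t)$, where the $\varepsilon_t$ are independent random signs. We use these standard facts (Shalev-Shwartz and Ben-David, 2014, Chapter 26):

- The average is at most $m^{-1/2}$ for linear functions of norm at most one on $\mathbb B_d$.
- It is unchanged by taking convex hulls, and it adds under differences of classes.
- Composition with a $c$-Lipschitz function multiplies it by at most $c$.
- Twice the average bounds the expected supremum of each one-sided deviation of sample means.

The ratio $R_\theta(S)/R_0(S)$ equals $\exp(\ln\varphi_1-\ln\varphi_2)$, where $\varphi_1$ and $\varphi_2$ are convex combinations of functions $e^{B\langle x,\theta\rangle}$ with $x\in\mathbb B_d$. The no-purchase option corresponds to $x=0$. On the relevant intervals, the three compositions have Lipschitz constants $B\Gamma$, $\Gamma$ and $\Gamma^2$. So the class of all such ratios has Rademacher average at most $2B\Gamma^4/\sqrt m$.

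This class contains a constant function, so both one-sided suprema are nonnegative. The expected largest absolute deviation is thus at most $8B\Gamma^4/\sqrt m$. By Markov's inequality, for a suitable constant $m$, all sample revenues are within a factor $1\pm\xi$ of the true ones with probability at least $0.95$.

*Solving the sampled problem.* In the denominators, replace $v_i$ by $\tilde v_i=\max\{v_i,\xi/n\}$. This changes revenues by a factor of at most $1+\xi$. The modified sample revenue of $S\subseteq M$ is determined by the $2m$ sums $\sum_{i\in S}p_iv_i(\theta_t)$ and $\sum_{i\in S}\tilde v_i(\theta_t)$. Since $M\subseteq I$ and $p_iw_i\le1+w_i$, these sums lie between $\Omega(1/n)$ and $O(n^2)$ for nonempty $S$.

Assign sets to cells by rounding the logarithms of the sums down to multiples of $\xi/\lceil\log_2n\rceil$. The empty set has its own cell. There are $O(\log^{4m}n)$ cells.

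Place the items of $M$ at the leaves of a balanced binary tree. A leaf keeps its singleton and the empty set. An internal node forms all unions of one kept set from each child, and keeps a smallest union in each cell. Sets are represented by their sums, their sizes and two pointers, so the running time is as claimed.

By induction on the height, for every $S\subseteq M$ the root keeps a set of size at most $|S|$ whose sums are all within a factor $e^\xi$ of those of $S$. Evaluate $\{i^\circ\}$ and the kept sets of size at most $C$ on the sample, and return the best. ∎

**Proof of Theorem 3.3.** *Resources.* There are $J=O(C\log^2n)$ nonempty buckets. Their sizes $n_1,\dots,n_J$ satisfy $\sum_jn_j^\rho\le J^{1-\rho}n^\rho$ by concavity. The time and space bounds follow from Theorem 3.1 and Lemma 3.2.

*Restricting to $I$.* The price normalization gives $\mathrm{OPT}\ge1/\Gamma$. Let $S^*$ be optimal.

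Suppose that $S^*$ contains an item with $w_i>n/\xi^2$. Each item with $w_j<1/\xi$ has $p_jw_j\le2/\xi$, so these items together contribute at most $2\Gamma^2\xi$ to the revenue of $S^*$. The other items contribute at most $p_{i^\circ}$. Since $R_\mu(\{i^\circ\})\ge(1-\Gamma\xi)p_{i^\circ}$, this singleton is $(1-O(\xi))$-optimal, and Lemma 3.2 finishes the proof.

Otherwise let $S=S^*\cap I$. The removed items contributed at most $\Gamma\xi$, and removing them raises the other choice probabilities. So $R_\mu(S)\ge(1-O(\xi))\mathrm{OPT}$.

*Replacing items by stand-ins.* Call $i\in S$ *matched* if no other item of $S$ has its color and its bucket lists a stand-in $i'$ for it. Each item is unmatched with probability at most $2\xi^2$. Choose one stand-in for each matched item. These have distinct colors, so they form a set $S'\subseteq M$ of size at most $C$. Sharing a bucket gives

$$
p_{i'}w_{i'}\ge e^{-\xi}p_iw_i,\qquad w_{i'}\le e^\xi(w_i+\xi/n).
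$$

Let $\chi_i(\theta)=1$ if $i$ is unmatched or $|\langle x_i-x_{i'},\theta\rangle|>\alpha'$, and let $\chi_i(\theta)=0$ otherwise. Put

$$
Z(\theta)=\frac{\sum_{i\in S}p_iw_i\chi_i(\theta)}{\sum_{i\in S}p_iw_i}+\frac{\sum_{i\in S}w_i\chi_i(\theta)}{\sum_{i\in S}w_i}.
$$

Over the algorithm's randomness and an independent $\theta\sim\mu$, we have $\mathbb E\chi_i\le3\xi^2$ and $\mathbb EZ\le6\xi^2$. So $\mathbb E_\theta Z\le\xi$ with probability at least $1-6\xi$.

For every taste, separating the items with $\chi_i=0$ from the others gives

$$
\sum_{i\in S'}p_iv_i\ge e^{-\xi-B\alpha'}(1-\Gamma^2Z)\sum_{i\in S}p_iv_i,
$$

$$
1+\sum_{i\in S'}v_i\le e^{\xi+B\alpha'}(1+\Gamma\xi+\Gamma^2Z)\Big(1+\sum_{i\in S}v_i\Big).
$$

It follows that

$$
R_\theta(S')\ge e^{-2\xi-2B\alpha'}(1-\Gamma\xi-2\Gamma^2Z)\,R_\theta(S),
$$

which is trivial when the right side is negative. Integrating, and using $R_\theta(S)\le\Gamma^4R_\mu(S)$ on the term with $Z$, gives $R_\mu(S')\ge e^{-2B\alpha'}(1-O(\xi))\mathrm{OPT}$.

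Lemma 3.2 loses one more factor $1-O(\xi)$. For small enough $\xi$, the result is at least $e^{-2B\alpha}\mathrm{OPT}=(1-\epsilon)\mathrm{OPT}$, and the failure probability $6\xi+0.05$ is at most $0.1$. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 4.1.** We may assume $\rho(\alpha,\sigma)>0$. Fix $\gamma\in(\alpha,1)$ with $\rho(\gamma,\sigma)>0$. Let $\mathcal C$ bound the expected cost for all instances and tastes.

*The instance.* Draw $X_1,\dots,X_N$ independently and uniformly from $\mathbb H$. Assortment $S_s$ has two items. One has embedding $X_s$, price $1$ and base utility $0$. The other has embedding $-X_s$, price $0$ and base utility $\ln N$. With $t=\langle X_s,\theta\rangle$,

$$
R_\theta(S_s)=\frac{e^{2Bt}}{N+e^{Bt}+e^{2Bt}}=(1+o(1))\frac{e^{2Bt}}N .
$$

Choose $s^*$ uniformly, and obtain $\theta$ from $X_{s^*}$ by flipping each coordinate independently with probability $(1-\gamma)/2$. By Hoeffding's inequality, with probability $1-Ne^{-\Omega(d)}=1-o(1)$,

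$$
\langle X_{s^*},\theta\rangle\ge\gamma-\tfrac{\gamma-\alpha}3,\qquad \langle X_s,\theta\rangle\le\tfrac{\gamma-\alpha}3\quad\text{for all }s\ne s^*.
$$

For large $N$, the only $(1-\epsilon)$-optimal assortment is then $S_{s^*}$. So the query reaches a node storing $S_{s^*}$ with probability at least $1/2-o(1)$.

*A region can be fitted to only a few points.* The tastes that reach a node $v$ form a region $Q_v$, the intersection of the tests on its path. All possible regions belong to a family $\mathcal Q$ of size $2^{N^{o(1)}}$ that does not depend on the instance.

Let $\nu$ be the uniform measure on $\mathbb H$, and let $\phi_Q(x)$ be the probability that the random flips move $x$ into $Q$. Fix $q>1$ and put $q'=1+\gamma^2(q-1)$. The hypercontractive inequality (O'Donnell, 2014, Chapters 9–10) gives

$$
\|\phi_Q\|_q\le\|\mathbf 1_Q\|_{q'}=\nu(Q)^{1/q'}.
$$

Say that $Q$ *favors* $s$ if $\phi_Q(X_s)>N^{1/q}\nu(Q)^{1/q'}$. By Markov's inequality, this has probability at most $1/N$, independently for each $s$. A fixed $Q$ therefore favors $m$ or more indices with probability at most $1/m!$. Take $m=1+\lceil\log_2(N|\mathcal Q|)\rceil=N^{o(1)}$. With probability at least $1-1/N$, no region in $\mathcal Q$ favors $m$ indices.

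*Bounding the success probability.* Fix such an instance and any tree for it. Let $c_v$ be one plus the number of children of $v$. Let $I_v$ be the set of indices that are not favored by $Q_v$, and that are either stored at $v$ or favored by the region of a child of $v$. Then $|I_v|\le mc_v$.

The root favors no index. If a reached node stores $S_{s^*}$, let $v$ be the deepest node on its path that does not favor $s^*$. Then $v$ is reached and $s^*\in I_v$. So the probability of reaching $S_{s^*}$ is at most

$$
\frac1N\sum_v\sum_{s\in I_v}\phi_{Q_v}(X_s)\le mN^{1/q-1}\sum_vc_v\,\nu(Q_v)^{1/q'}.
$$

Since $\sum_vc_v\le2N^{1+\sigma}$, Hölder's inequality bounds this by

$$
mN^{1/q-1}\,(2N^{1+\sigma})^{1-1/q'}\Big(\sum_vc_v\,\nu(Q_v)\Big)^{1/q'}.
$$

The last sum is the average cost of a uniform taste. Taking expectations over the instance and the tree, and applying Jensen's inequality,

$$
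\tfrac12-o(1)\le N^{1/q-1+(1+\sigma)(1-1/q')+o(1)}\,\mathcal C^{1/q'}.
$$

Substituting the value of $q'$ gives

$$
\log_N\mathcal C\ge(1-\gamma^2)(1-1/q)-\sigma\gamma^2(q-1)-o(1).
$$

If $\sigma>0$, take $q=\sqrt{1-\gamma^2}/(\gamma\sqrt\sigma)$, which exceeds $1$. If $\sigma=0$, let $q\to\infty$. In both cases $\liminf\log_N\mathcal C\ge\rho(\gamma,\sigma)$. Letting $\gamma\downarrow\alpha$ completes the proof. ∎

**Proof of Proposition 4.1.** We use Theorem 1.3 of Abboud et al. (2017). Its input is two families $\mathcal A$ and $\mathcal B$, each of $N$ subsets of a universe of size $n=N^{o(1)}$, where all sets in $\mathcal B$ have the same size $k$. Under SETH, no algorithm running in time $N^{2-\Omega(1)}$ distinguishes the following cases:

- some $S\in\mathcal B$ is contained in some $Q\in\mathcal A$;
- $|S\cap Q|\le k/2^{(\log N)^{1-o(1)}}$ for all $S\in\mathcal B$ and $Q\in\mathcal A$.

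Take $\mathcal B$ as the assortments, with unit prices. For $Q\in\mathcal A$, set $v_i=1/k$ if $i\in Q$ and $v_i=1/(2k)$ otherwise. In the first case, some query has optimum $1/2$, and either approximation guarantee yields revenue at least $3/8$. In the second case, every revenue is at most $1/3+o(1)$.

Suppose that preprocessing takes time $O((nN)^c)$ with $c\ge1$. Split $\mathcal B$ into blocks of size $N^{1/(2c)}$ and index each block, in total time at most $N^{3/2+o(1)}$. Query every block with every $Q$, and evaluate each answer exactly. Assuming without loss of generality that $\delta\le1$, this takes expected time $N^{2-\delta/(2c)+o(1)}$. Stopping at ten times the expected time bound, we distinguish the two cases with probability at least $0.8$. This contradicts the theorem. ∎
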